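# THE PRICE OF SORTING A PLACKETT-LUCE RANKER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking models are often analyzed with ranks sampled from a Plackett-Luce model, and then deployed by sorting their scores. In classification, the corresponding step at most doubles the error. We determine its exact cost under listwise metrics. On lists of length $\ell$, the worst-case factor is $\ell$ for MRR, an explicit quantity asymptotic to $\log \ell$ for MAP, and one asymptotic to $\log^2\ell/\log 2$ for NDCG. Over lists of unrestricted length, a sampled risk of $\varepsilon$ allows a sorted risk asymptotic to $\varepsilon\log(1/\varepsilon)$ for MAP and $\varepsilon\log^2(1/\varepsilon)/\log 2$ for NDCG, and no larger. For MRR it guarantees nothing. These results yield a domain adaptation bound for sorted rankings. They extend to arbitrary stochastic rankers, where preserving MRR raises the optimal NDCG factor to $\Theta(\sqrt{\ell}\log\ell)$.

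## 1 INTRODUCTION

Ranking metrics are discontinuous in the scores that a model outputs. A standard remedy is to sample the ranking from a *Plackett-Luce* (P-L) model and study the expected metric, which is smooth. At test time, the sampling is usually dropped and the scores are sorted.

The domain adaptation analysis of Xian et al. (2023) is a case in point. Its generalization bound concerns sampled rankings and is modeled on a bound for randomized classifiers, while its experiments evaluate sorted rankings. For classifiers the distinction costs only a factor of 2. We ask for the listwise counterpart: *if the sampled ranking is good, how bad can the sorted ranking be?*

We answer this exactly for MRR, MAP and NDCG (Section 3). The factor is 2 when each list has one relevant item. It grows with the number of relevant items, at a different rate for each metric. For MAP and NDCG, a large factor occurs only when the risk is already small, which leads to asymptotically sharp bounds that do not involve the list length. Our inequalities tolerate perturbed scores, so they also bound the sorted risk on a target domain by the sampled risk on a source domain (Section 4).

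We then replace the P-L model by an arbitrary distribution over rankings (Section 5). We find the optimal derandomization and its exact factor for every position-discounted metric. For NDCG, this improves the factor $\ell$ implied by known decompositions (Kletti et al., 2022) to the optimal $\Theta(\log^2\ell)$.

## 2 PRELIMINARIES

**Learning to Rank.** A list $X$ has $\ell\ge2$ items with labels $y=y(X)\in\mathbb R_{\ge0}^\ell$. Item $i$ is *relevant* if $y_i>0$. A ranking $r\in S_\ell$ gives item $i$ the rank $r_i$. Its *regret* under a metric $u$ is

$$\rho(r,y)=\max_{r'}u(r',y)-u(r,y),$$

taken to be zero if no item is relevant. Logarithms are natural, and $H_n$ is the $n$-th harmonic number.

**Definition 1** (Metrics). *For binary labels whose relevant items have ranks $p_1<\dots<p_R$, reciprocal rank and average precision are $\mathrm{RR}=1/p_1$ and $\mathrm{AP}=R^{-1}\sum_i i/p_i$. Their means are* MRR *and* MAP. *A metric is positional if it equals $\sum_i y_iD_{r_i}$, up to a positive factor and an additive term depending only on $y$, for nonconstant discounts $D_1\ge\dots\ge D_\ell$.*

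DCG has $D_r=1/\log(r+1)$, and NDCG is DCG divided by its maximum. NDCG@$k$ sets $D_r=0$ for $r>k$. AUC has binary labels and linear discounts.

**Sampled and Sorted Risks.** We use the standard description of the P-L model by clocks.

**Definition 2** (P-L model). *Given scores $s\in\mathbb R^\ell$, give each item $i$ an independent exponential clock of rate $e^{s_i}$. Then $\mathrm{PL}(s)$ is the law of the order in which the clocks ring.*

Write $\bar\rho(s,y)=\mathbb E_{r\sim \mathrm{PL}(s)}\rho(r,y)$. The sampled and sorted risks of a scorer $f$ are

$$\mathcal E(f)=\mathbb E\,\bar\rho(f(X),y(X)),\qquad \mathcal E^{\downarrow}(f)=\mathbb E\,\rho(\mathrm{sort}(f(X)),y(X)),$$

where sorting is in descending order. The first is the risk used by Xian et al. (2023). Our upper bounds hold for every tie-breaking rule. Our examples break ties unfavorably, but $\bar\rho$ is continuous in $s$, so a small perturbation removes the ties without changing any supremum.

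For classification, the comparison is well known from PAC-Bayesian analysis (Langford & Shawe-Taylor, 2002):

**Theorem 1.** *If a randomized classifier outputs 1 with probability $f(x)$, then thresholding $f$ at $1/2$ at most doubles its error rate.*

## 3 DERANDOMIZATION BOUNDS FOR RANKING

Consider one irrelevant item whose score barely exceeds the common score of $n-1$ relevant items. Sorting always ranks it first, whereas sampling places it almost uniformly. In the limit, the ratio of the two regrets is the number $\Gamma_n$ in Table 1.

Table 1: The exact factors, with $D_r=1/\log(r+1)$.

| Metric | $\Gamma_n$ | Asymptotic | $\Gamma_2$ | $\Gamma_{1000}$ |
|---|---|---|---|---|
| AP | $\dfrac{H_n-1}{1-H_n/n}$ | $\log n$ | 2 | 6.53 |
| NDCG | $\dfrac{D_1-D_n}{\frac1n\sum_{r\le n}D_r-D_n}$ | $\dfrac{\log^2 n}{\log 2}$ | 2 | 39.5 |
| RR | $n$ | $n$ | 2 | 1000 |

Our first result says that no other scores or labels are worse.

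**Theorem 2.** *Let $2\le n\le\ell$. If $n<\ell$, assume that every list has fewer than $n$ relevant items. Then for* RR, AP *and* NDCG *(with graded labels), every scorer satisfies*

$$\mathcal E^{\downarrow}(f)\le\Gamma_n\,\mathcal E(f).$$

*The constant is optimal for every $n$ and $\ell$.*

The difficulty is that the cost of misplacing one item depends on where the others land. A rearrangement inequality lets us charge each irrelevant item as though the irrelevant items had kept their sorted order. Each item can then be compared with a tie separately.

The growth of $\Gamma_n$ is not a defect of the P-L model. For $n=\ell$, the extremal scores are all equal, and any randomization that treats items symmetrically is then uniform. So no symmetric randomization has a smaller factor.

Under AP and NDCG, the extremal list has a small regret when $n$ is large. This suggests bounding the factor in terms of the risk itself. Let $L(x)=\log(1+1/x)$, and define the increasing concave functions

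$$\psi_{\rm AP}(\varepsilon)=\int_0^\varepsilon(2+L(x))\,dx,\qquad \psi_{\rm NDCG}(\varepsilon)=\int_0^\varepsilon(2+L(x))\Big(1+\frac{L(x)}{\log2}\Big)dx.$$

**Theorem 3.** *Let $\Psi_u(\varepsilon)$ be the supremum of $\mathcal E^\downarrow(f)$ over all list lengths, ranking problems and scorers with $\mathcal E(f)\le\varepsilon$. Then $\Psi_{\rm AP}\le\psi_{\rm AP}$ and $\Psi_{\rm NDCG}\le\psi_{\rm NDCG}$. As $\varepsilon\to0$,*

$$\Psi_{\rm AP}(\varepsilon)\sim\varepsilon\log\frac1\varepsilon,\qquad \Psi_{\rm NDCG}(\varepsilon)\sim\frac{\varepsilon}{\log 2}\log^2\frac1\varepsilon .$$

*For* RR *and* NDCG@$k$*, $\Psi_u(\varepsilon)=1$ for every $\varepsilon>0$.*

Thus a scorer can have sampled NDCG@10 arbitrarily close to 1 and sorted NDCG@10 equal to 0. Without the cutoff, this is impossible at any list length.

Like Xian et al. (2023), we have assumed that the list determines its labels. For RR, this assumption matters a great deal.

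**Proposition 4.** *Suppose the labels are random given the list, and regret is measured against the ranking with the best conditional expected utility. The optimal factor for* NDCG *is still $\Gamma_\ell$. For* RR*, it lies between $\binom{\ell}{\lfloor\ell/2\rfloor}$ and $\ell\binom{\ell}{\lfloor\ell/2\rfloor}$.*

## 4 DOMAIN ADAPTATION BOUND FOR SORTED RANKINGS

Let $f=h\circ g$, where $g$ maps lists to a Polish metric space $(\mathcal Z,d)$ and $h:\mathcal Z\to\mathbb R^\ell$ is $L_h$-Lipschitz for the maximum norm. Couple source and target feature-label pairs $(Z_S,Y_S)$ and $(Z_T,Y_T)$ so that $\mathbb E\,d(Z_S,Z_T)$ equals the Wasserstein distance $W_1(\mu_S^Z,\mu_T^Z)$. Measure the label mismatch by

$$\lambda=\mathbb E\max_r|\rho(r,Y_S)-\rho(r,Y_T)|.$$

**Theorem 5.** *Let $\Phi(x)=\Gamma_nx$, where the source lists are as in Theorem 2, or let $\Phi=\psi_u$ for* AP *or* NDCG*. For every $\theta>0$,*

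$$\mathcal E_T^\downarrow(h\circ g)\le\Phi\big(e^{2\theta}\mathcal E_S(h\circ g)\big)+\frac{L_h}{\theta}\,W_1(\mu_S^Z,\mu_T^Z)+\lambda .$$

Only the source risk pays for derandomization. Taking identical domains and $\theta\to0$ shows that this payment is necessary, in the sense of Theorems 2 and 3. If both domains are labeled by one $L_y$-Lipschitz function of the features, and $u$ is $L_u$-Lipschitz in the labels, then $\lambda\le2L_uL_yW_1$.

When the labeling functions differ, the minimum joint risk used by Xian et al. (2023) cannot replace $\lambda$, for either sampled or sorted ranks. Map one source list labeled $(1,1,0)$ and one target list labeled $(1,0,0)$ to the same feature, so that $W_1=0$. As $t\to\infty$, the scores $(2t,t,0)$ have joint risk tending to 0. Yet the scores $(t,2t,0)$ have source RR risk tending to 0 and target RR risk tending to $1/2$.

## 5 DERANDOMIZING ARBITRARY STOCHASTIC RANKERS

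Ensembles and Bayesian posteriors produce laws $P$ on $S_\ell$ that need not be P-L models. We now choose one ranking from $P$ without seeing the labels.

**Definition 3** (Price). *The price of a ranking $\pi$ against $P$ is the least $C$ such that $\rho(\pi,y)\le C\,\mathbb E_{r\sim P}\rho(r,y)$ for all $y$.*

**Positional Metrics.** The *exposure* of item $i$ is $e_i=\mathbb E_PD_{r_i}$. For an interval $I=\{p+1,\dots,p+|I|\}$ of ranks with mean discount $\bar D_I$, put $t_I(m)=\sum_{i=1}^m(D_{p+i}-\bar D_I)$. Define

$$\Gamma(D)=1+\max_{I,\ 0<m<|I|}\frac{t_I(|I|-m)}{t_I(m)},$$

where $I$ ranges over intervals on which $D$ is not constant.

**Theorem 6.** *For every positional metric and every $P$, sorting by exposure has the least price among all rankings. The maximum of this price over $P$ is exactly $\Gamma(D)$. For* NDCG*, $\Gamma(D)=\Gamma_\ell$, and sorting by exposure satisfies the upper bounds of Theorems 2 and 3 for every stochastic ranker.*

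The formula gives 2 for AUC. For NDCG@$k$ with $k<\ell$, the interval $\{k,\dots,\ell\}$ shows that it is at least $\ell-k+1$.

**Several Metrics at Once.** For a P-L model, a single ranking attains all the factors of Table 1. For general $P$, AP and NDCG remain compatible up to constants, but RR and NDCG do not.

**Theorem 7.** *In (a) and (b), restrict the labels as in Theorem 2.*

*(a) For every $P$, sorting by the probability of being ranked first has* RR *price at most $n$.*

*(b) For every $P$, ordering by median rank has* AP *price $O(\log n)$ and* NDCG *price $O(\log^2n)$.*

*(c) For every $P$, some ranking has* RR *price at most $4\ell$ and* NDCG *price $O(\sqrt\ell\log\ell)$. For some $P$, every ranking of finite* RR *price has* NDCG *price $\Omega(\sqrt\ell\log\ell)$.*

## 6 RELATED WORK

**Stochastic Ranking.** Expected metrics under randomized scores are common training objectives (Taylor et al., 2008; Bruch et al., 2020; Oosterhuis et al., 2026). Ustimenko & Prokhorenkova (2020) study the consistency of such smoothing and the role of ties. Regret bounds are known from convex surrogates to ranking metrics (Calauzènes et al., 2013) and between metrics (Pu et al., 2026). We are not aware of earlier sharp comparisons between the sampled and sorted versions of a listwise metric.

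**Derandomization and Rank Aggregation.** The closest results concern AUC. Ordering a tournament by wins at most doubles the pairwise regret (Balcan et al., 2008), and no deterministic reduction does better (Ailon & Mohri, 2008). For positional metrics, Kletti et al. (2022) realize any exposure vector by a mixture of at most $\ell$ rankings. The heaviest of these has price at most $\ell$, which is the best earlier bound we know for NDCG. Median-rank aggregation is due to Dwork et al. (2001) and Fagin et al. (2003), who analyze it through the footrule distance.

**Borrowed Techniques.** The proof of Theorem 6 uses the fact that extreme monotone vectors under a majorization constraint are block averages (see Kleiner et al., 2021). We include a proof of the finite version. Theorem 5 combines our inequality with the usual margin argument (Koltchinskii & Panchenko, 2002) and a coupling of labeled domains (Courty et al., 2017).

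## 7 CONCLUSION

The factor of 2 familiar from classification carries over to MRR, MAP and NDCG only when lists have one relevant item. In general, a guarantee for sampled rankings survives sorting with one logarithm for MAP and two for NDCG. For MRR and NDCG@$k$, no guarantee survives uniformly in the list length. We leave open the exact AP constant for arbitrary stochastic rankers, and the factor-$\ell$ gap in Proposition 4.

## A OMITTED PROOFS

A graded label vector is a nonnegative combination of the indicators of its upper level sets, and one ranking is ideal for all of these sets. Hence its positional regret is a nonnegative combination of binary regrets, with weights independent of the ranking. For NDCG the weights sum to 1. Our upper bounds are linear or concave, so it suffices to prove them for binary labels.

Fix such labels, with $1\le R<\ell$ relevant items. Suppose $b_i$ irrelevant items precede the $i$-th relevant item, which then has rank $i+b_i$. Telescoping gives

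$$\rho(r,y)=\sum_{i=1}^R\sum_{j=1}^{b_i}w(i,j),\tag{1}$$

where, with $\delta_t=D_t-D_{t+1}$ and $Z_R=D_1+\dots+D_R$,

$$w_{\rm RR}=\frac{\mathbb 1(i=1)}{j(j+1)},\qquad w_{\rm AP}=\frac{i}{R(i+j-1)(i+j)},\qquad w_{\rm NDCG}=\frac{\delta_{i+j-1}}{Z_R}.$$

Each weight is nonnegative and nonincreasing in $j$. For $0\le a\le R$, define

$$c_j(a)=\sum_{i=a+1}^Rw(i,j),\qquad \bar c_j(a)=\frac1{R-a+1}\sum_{a'=a}^Rc_j(a').$$

If $a_j(r)$ relevant items precede the $j$-th irrelevant item, then (1) reads $\rho(r,y)=\sum_jc_j(a_j(r))$.

For $\kappa\ge1$, call $\pi$ *$\kappa$-sorted* for $s$ if $s_{i'}\le s_i+\log\kappa$ whenever $\pi$ ranks $i$ ahead of $i'$.

**Lemma 8.** *If $\pi$ is $\kappa$-sorted for $s$, then $\sum_j\bar c_j(a_j(\pi))\le\kappa\,\bar\rho(s,y)$.*

*Proof.* Number the irrelevant items in the order of $\pi$, and write $a_j=a_j(\pi)$. Let $A_j$ count the relevant items ahead of item $j$ in the sampled ranking. The sampled regret is $\sum_jc_j(A_{(j)})$, where $A_{(\cdot)}$ is the increasing rearrangement. For $j<j'$ and $a<a'$,

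$$c_j(a)+c_{j'}(a')-c_j(a')-c_{j'}(a)=\sum_{a<i\le a'}\big(w(i,j)-w(i,j')\big)\ge0.$$

So the increasing rearrangement maximizes the sum, and the sampled regret is at least $\sum_jc_j(A_j)$.

Fix $j$, and rescale time so that its clock has rate 1. The $m=R-a_j$ relevant items behind it in $\pi$ have rates at most $\kappa$. Given that its clock rings at time $t$, $A_j$ is therefore stochastically dominated by $a_j+\mathrm{Bin}(m,1-e^{-\kappa t})$.

Let $G(t)=\mathbb E\,c_j(a_j+\mathrm{Bin}(m,1-e^{-t}))\ge0$. Since $c_j$ is nonincreasing,

$$\mathbb E\,c_j(A_j)\ge\int_0^\infty e^{-t}G(\kappa t)\,dt\ge\frac1\kappa\int_0^\infty e^{-t}G(t)\,dt=\frac{\bar c_j(a_j)}\kappa.$$

The last equality holds because a binomial variable with a uniform success probability is uniform on $\{0,\dots,m\}$. $\square$

**Lemma 9.** *The sequence $\Gamma_n$ is nondecreasing, and $c_j(a)\le\Gamma_{R+1}\bar c_j(a)$.*

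*Proof.* Both sides vanish at $a=R$. Otherwise put $m=R-a$ and $v_t=w(a+t,j)$, so that

$$c_j(a)=\sum_{t=1}^mv_t,\qquad \bar c_j(a)=\frac1{m+1}\sum_{t=1}^mtv_t.\tag{2}$$

For RR, both vanish unless $a=0$, when their ratio is $R+1$.

Let $v_t^\circ=1/(t+1)$ for AP and $v_t^\circ=\delta_t$ for NDCG. Then $\Gamma_n=nV_n/U_n$, where $V_n=\sum_{t<n}v^\circ_t$ and $U_n=\sum_{t<n}tv^\circ_t$.

The ratio $v_t/v^\circ_t$ is nondecreasing in $t$. For AP, it is proportional to $\frac{a+t}{a+t+j-1}\cdot\frac{t+1}{t+a+j}$. For NDCG, it is proportional to $\delta_{t+a+j-1}/\delta_t$, and

$$\delta_t=\int_1^2\frac{dx}{(t+x)\log^2(t+x)}\tag{3}$$

is log-convex, being an integral of log-convex functions. By Chebyshev's association inequality, the mean of $t\in\{1,\dots,m\}$ is at least as large under the weights $v$ as under $v^\circ$. So (2) gives $c_j(a)\le\Gamma_{m+1}\bar c_j(a)$.

It remains to prove $\Gamma_n\le\Gamma_{n+1}$, which is equivalent to

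$$n^2V_nv^\circ_n\le U_n\big(V_n+(n+1)v^\circ_n\big).\tag{4}$$

For AP, $V_n=H_n-1$ and $U_n=n-H_n$, so (4) becomes $(n+1)H_n^2\le n(n+H_n)$. This is checked directly for $2\le n\le6$, and follows from $H_n^2\le n$ for $n\ge7$.

For NDCG, we use two monotonicity facts.

- The sequence $t\delta_t$ is nonincreasing. Indeed, $\delta_1>0.53>0.38>2\delta_2$. For $t\ge2$, $t$ times the integrand in (3) decreases because $x\log(t+x)\le2t$. Hence $U_n\ge n(n-1)\delta_n$.
- The sequence $t(t+1)\delta_t$ is nondecreasing. It is the chord slope on $[\frac1{t+1},\frac1t]$ of the concave function $1/\log(1+1/z)=\int_0^1z^{1-x}(1+z)^x\,dx$. Hence $V_n\le n(n+1)\delta_n\sum_{t<n}\frac1{t(t+1)}=(n^2-1)\delta_n$.

The right side of (4) is thus at least $n\delta_n\big((n-1)V_n+(n^2-1)\delta_n\big)\ge n^2V_n\delta_n$. $\square$

**Lemma 10.** *For* AP *and* NDCG*, $\bar c_j(a)\le1/R$ and $c_j(a)\le\psi_u'(j/R)\,\bar c_j(a)$.*

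*Proof.* Assume $a<R$. For AP, $tv_t\le1/R$ in (2), which gives the first claim. Next, $(t+j)v_t$ is nondecreasing. Comparing $v$ with the weights $1/(t+j)$ as in Lemma 9 gives

$$\frac{c_j(a)}{\bar c_j(a)}\le\frac{(m+1)q}{m-jq},\qquad q:=\sum_{t=1}^m\frac1{t+j}\le\log\Big(1+\frac m{j+1/2}\Big)\le L(j/R).$$

The first bound on $q$, which follows from convexity, implies $m\ge(j+\frac12)(q+q^2/2)$. Hence $2m\ge(2j+1)q+jq^2$, which rearranges to $(m+1)q\le(2+q)(m-jq)$. The ratio is therefore at most $2+L(j/R)$.

For NDCG, $Z_R\bar c_j(a)$ is the mean of $D_x-D_{R+j}$ over the integers $a+j\le x\le R+j$. As $D$ decreases, this is at most $Z_R/R$.

Put $\alpha=a+j+1$, $\beta=R+j+1$ and $q=\log(\beta/\alpha)\le L(j/R)$. The mean of a convex function over equally spaced points, including both endpoints, is at least its integral mean. Therefore

$$Z_R\bar c_j(a)\ge\frac1{\beta-\alpha}\int_\alpha^\beta\frac{\log(\beta/z)}{\log^2\beta}\,dz=\frac{1-q/(e^q-1)}{\log^2\beta}\ge\frac{q}{(2+q)\log^2\beta}.$$

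Also $Z_Rc_j(a)=q/(\log\alpha\log\beta)$. The ratio is thus at most $(2+q)(1+q/\log\alpha)$, and $\alpha\ge2$. $\square$

*Proof of Theorems 2 and 3.* We show that every $\kappa$-sorted $\pi$ satisfies

$$\rho(\pi,y)\le\Phi\big(\kappa\,\bar\rho(s,y)\big)\tag{5}$$

for each $\Phi$ in Theorem 5. For $\Phi(x)=\Gamma_nx$, sum Lemma 9 over $j$ and apply Lemma 8.

For $\Phi=\psi_u$, let $x_j=\sum_{i\le j}\bar c_i(a_i(\pi))$. By Lemma 10, $x_j\le j/R$. Since $\psi_u'$ decreases,

$$c_j(a_j(\pi))\le\psi_u'(j/R)(x_j-x_{j-1})\le\psi_u(x_j)-\psi_u(x_{j-1}).$$

Summing and applying Lemma 8 proves (5). The upper bounds follow with $\kappa=1$ and Jensen's inequality.

For optimality, tie one irrelevant item with $n-1$ relevant items, and sort it first. Make any other items irrelevant and send their scores to $-\infty$. The sampled regret tends to $\varepsilon_n=\bar c_1(0)$, and the sorted regret is $\Gamma_n\varepsilon_n$. This proves Theorem 2.

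For AP, $\varepsilon_n\sim1/n$. For NDCG, (3) gives $U_n\sim n/\log^2n$, while $V_n\to1/\log2$ and $Z_{n-1}\sim n/\log n$. So $\Gamma_n\sim\log^2n/\log2$ and $\varepsilon_n\sim1/(n\log n)$.

Given small $\varepsilon$, take the largest $n$ with $\varepsilon_n\ge\varepsilon$, so that $\log n\sim\log(1/\varepsilon)$. With $\ell=n$, use the list above with probability $\varepsilon/\varepsilon_n$, and an all-relevant list otherwise. Then $\mathcal E=\varepsilon$ and $\mathcal E^\downarrow=\Gamma_n\varepsilon\sim\psi_u(\varepsilon)$.

Finally, tie $k$ irrelevant items with $R$ relevant items, and sort the irrelevant ones first. As $R\to\infty$, the first $k$ sampled items are all relevant with probability tending to 1. The sorted NDCG@$k$ is 0. The sorted RR is $1/(k+1)$, and for RR we may take $k$ arbitrarily large. $\square$

*Proof of Proposition 4.* Expected NDCG equals DCG with labels $\mathbb E[Y/\max_r\mathrm{DCG}(r,Y)]$, where $0/0=0$. So Theorem 2 applies.

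For RR, identify $Y$ with its set of relevant items. Let $M(S)=\mathbb P(Y\cap S=\emptyset)$, and let $T_k(r)$ be the set of the first $k$ items of $r$. Then

$$\mathbb E\,\mathrm{RR}(r,Y)=1-\frac{\mathbb P(Y=\emptyset)}\ell-\sum_{k=1}^{\ell-1}\frac{M(T_k(r))}{k(k+1)}.\tag{6}$$

Fix a set $T$ of size $\lfloor\ell/2\rfloor$, and give $Y$ the probability $2^{-\ell}\big(1+(-1)^{|Y\cap T|}\mathbb 1(Y\supseteq T^c)\big)$. Then $M(S)=2^{-|S|}+2^{-\ell}\mathbb 1(S=T)$. So the regret is proportional to the indicator that $T$ is a prefix. Equal scores, with $T$ sorted first, give the lower bound.

For the upper bound, view $\mathrm{PL}(s)$ as a unit flow along the edges $T_k\to T_{k+1}$ of the subset lattice. Exchanging two items so that the higher score comes first never lowers the probability of a ranking. Repeating such exchanges shows that the sorted ranking uses a most probable edge at every level. Each of its edges therefore has flow at least $\eta=1/\big(\ell\binom\ell{\lfloor\ell/2\rfloor}\big)$.

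Subtract $\eta$ times this path and decompose the remaining flow into paths. By (6), expected regret depends only on the flow. Every path has nonnegative regret, so the sampled regret is at least $\eta$ times the sorted regret. $\square$

*Proof of Theorem 5.* Let $\pi$ sort $h(Z_T)$. If $L_hd(Z_S,Z_T)\le\theta$, then $\pi$ is $e^{2\theta}$-sorted for $h(Z_S)$, and (5) applies. Otherwise $\rho(\pi,Y_S)\le1\le L_hd(Z_S,Z_T)/\theta$. In both cases,

$$\rho(\pi,Y_S)\le\Phi\big(e^{2\theta}\bar\rho(h(Z_S),Y_S)\big)+L_hd(Z_S,Z_T)/\theta.$$

Take expectations and apply Jensen's inequality. Replacing $Y_S$ by $Y_T$ on the left costs at most $\lambda$. $\square$

*Proof of Theorem 6.* Number the items so that $e_1\ge\dots\ge e_\ell$ and the sorted ranking is the identity. A ranking with discount vector $d=(D_{r_i})_i$ has price at most $C$ exactly when $x=Ce-d$ satisfies

$$\langle y,x\rangle\le(C-1)\max_{r'}\sum_iy_iD_{r'_i}\quad\text{for all }y\ge0.$$

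These vectors $x$ form a convex, permutation-invariant set. Suppose $i<i'$ but $i'$ is ranked first, so that $d_i\le d_{i'}$. Exchanging their ranks preserves $x_i+x_{i'}$ and puts both coordinates in $[x_{i'},x_i]$. The new vector therefore stays in the set. Such exchanges lead to the identity, which thus has the least price.

Next, the partial sums $F_k=e_1+\dots+e_k$ lie in the polytope of concave sequences with $F_k\le Z_k$ and equality at $k=0,\ell$. Suppose a point $F$ of this polytope has a strict kink at $k$ with $F_k<Z_k$. Let $k_-<k<k_+$ be the adjacent kinks or endpoints. Since $Z-F$ is concave on $[k_-,k]$ and on $[k,k_+]$, it is positive throughout $(k_-,k_+)$. We may then add or subtract a small tent function supported on $[k_-,k_+]$ with its peak at $k$, so $F$ is not extreme.

Every extreme point therefore interpolates $Z$ linearly between its kinks. It follows that $e$ is a convex combination of the exposures of *block shuffles*, which permute consecutive blocks of the identity uniformly. Expected regret is affine in exposure. So for each $y$, some block shuffle has expected regret at most that of $P$, and it suffices to bound the price against block shuffles.

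For binary $y$, let $\rho_0\ge0$ be the regret when every block is ordered ideally. A block $I$ with $m$ relevant items adds $t_I(m)$ to the expected regret. It adds at most $t_I(m)+t_I(|I|-m)$ to the regret of the identity. So the price is at most $\Gamma(D)$.

For equality, shuffle only a maximizing interval $I$. Make relevant the items before $I$ and the last $m$ items of $I$. Then $\rho_0=0$ and the ratio is $\Gamma(D)$.

Finally, block shuffles are limits of P-L models whose scores the identity sorts. For NDCG they therefore satisfy (5) with $\kappa=1$, and so does $P$. This gives $\Gamma(D)\le\Gamma_\ell$, with equality at $I=\{1,\dots,\ell\}$ and $m=\ell-1$. $\square$

*Proof of Theorem 7.* Write $p_i=P(r_i=1)$.

**(a)** Suppose $a\ge1$ irrelevant items precede the first relevant item, so that the regret is $a/(a+1)$. Each of them is at least as likely to be first as any of the $R$ relevant items. The sampled first item is thus irrelevant with probability at least $a/(a+R)$, and this event costs at least $1/2$. The ratio is at most $2(a+R)/(a+1)\le R+1$.

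**(b)** Let $\pi$ order the items by increasing median $\min\{t:P(r_i\le t)\ge\frac12\}$. Let $N_k(r)$ be $\min(k,R)$ minus the number of relevant items in the top $k$. We claim that

$$N_k(\pi)\le2\,\mathbb E_PN_t\quad\text{for every integer $t$ between $R$ and $(R+k)/2$, inclusive.}\tag{7}$$

The set $K=\{i:P(r_i\le t)\ge\frac12\}$ is a prefix of $\pi$. First suppose $k\le R$, so that $N_k$ counts the irrelevant items in the top $k$.

- If $|K|\ge k$, each irrelevant item in the top $k$ of $\pi$ is in the sampled top $t$ with probability at least $1/2$. This gives (7).
- If $|K|<k$, each of the $R-k+N_k(\pi)$ relevant items outside the top $k$ of $\pi$ misses the sampled top $t$ with probability at least $1/2$. So $R-t+\mathbb EN_t\ge(R-k+N_k(\pi))/2$, and (7) follows from $2t\ge R+k$.

The case $k>R$ is symmetric: reverse the rankings and exchange the two labels.

Now group the terms of (1) by $k=i+j-1$. The indices $i$ that occur are the largest $N_k$ integers in $\{1,\dots,\min(k,R)\}$. Up to normalization, the regret is thus $\sum_k\omega_kN_k$ with $\omega_k=\delta_k$ for NDCG. For AP it is within a factor 2 of this sum with $\omega_k=\min(k,R)/(k(k+1))$. Both sequences decrease and satisfy $\omega_k=O(\omega_{2k})$.

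For $k>R/2$, apply (7) with $t$ equal to $(R+k)/2$ rounded toward $R$. Then $\omega_k=O(\omega_t)$, and each $t$ is used at most three times. For $k\le R/2$, average (7) over $3R/4\le t\le R$. The resulting price is

$$O\Big(1+\frac{\omega_1+\dots+\omega_R}{R\,\omega_R}\Big),$$

which is $O(\log n)$ for AP and $O(\log^2n)$ for NDCG.

**(c)** Normalization does not affect prices, so we work with DCG. Let $m=\lceil\sqrt\ell\log\ell\rceil$. Call item $i$ a *candidate* if $p_i\ge1/(2\ell)$. The candidates have total probability at least $1/2$.

If some item has $p_i\ge1/m$, call it $x$. Otherwise let $x$ be a candidate of greatest exposure. Rank $x$ first and the other items by exposure. If $x$ is relevant, the RR regret is zero and the DCG is at least that of the exposure order, to which Theorem 6 applies.

Suppose $x$ is irrelevant. The sampled RR regret is at least $p_x/2\ge1/(4\ell)$, which proves the RR bound. Moving $x$ to the front adds at most $D_1$ to the DCG regret. Since $\Gamma_\ell=O(m)$, it suffices to show that the sampled DCG regret is $\Omega(1/m)$.

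An irrelevant first item costs at least $\delta_1$, so we are done if this event has probability at least $1/(4m)$. Otherwise all $p_i<1/m$, and the relevant candidates have total probability at least $1/4$. They form a set $J$ with $|J|\ge m/4$ and $e_j\le e_x$ for all $j\in J$.

Put $\Delta_j=D_{r_x}-D_{r_j}$. Ranks are distinct, so $\sum_{j\in J}|\Delta_j|\ge\delta_{\ell-1}|J|^2/4$. Also $\mathbb E\Delta_j\ge0$, and exchanging $x$ with $j$ shows that $\rho\ge\max(\Delta_j,0)$. Hence

$$\mathbb E\rho\ge\frac1{2|J|}\sum_{j\in J}\mathbb E|\Delta_j|\ge\frac{\delta_{\ell-1}m}{32}=\Omega\Big(\frac{m}{\ell\log^2\ell}\Big)=\Omega(1/m).$$

For the lower bound, take $\ell$ large and mark $m$ items. Let $P$ put a uniformly chosen marked item first and the other marked items last. Given a ranking $\pi$, make every item relevant except its first.

If that item is unmarked, the sampled RR regret is 0 while that of $\pi$ is $1/2$, so the RR price is infinite. If it is marked, $\pi$ has DCG regret $D_1-D_\ell=\Omega(1)$. The sampled DCG regret is at most $D_1/m+D_{\ell-m}-D_\ell=O(1/m)$, so the NDCG price is $\Omega(m)$. $\square$
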